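\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\sgn}{\operatorname{sgn}}

\title{Predicting the Tent Map is P-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity of iterating the tent map $T_\mu(x)=\mu\min(x,1-x)$ is studied. Deciding $T_\mu^N(x)<1/2$ for rational $\mu$ and $x$ and unary $N$ is shown to be P-complete. In fact, $t$ steps of a multitape Turing machine take only $t(\log t)^{O(1)}$ iterations. For a dense set of fixed slopes, each computable in logarithmic space, it is already P-complete to determine the $N$-th iterate to a fixed number of decimal places, which depends on the slope. The same holds for certain $C^\infty$ unimodal maps. For algebraic $\mu$ and $x$ and binary $N$, the problem is PSPACE-hard.
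\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $f$ be a self map of a compact interval and $x_{n+1}=f(x_n)$ one of its orbits. Even if $f$ is chaotic, $x_N$ can be computed reliably with sufficiently long floating point numbers. Spandl \cite{Sp} related the required mantissa length to $N\lambda/\ln 2$, where $\lambda$ is the Ljapunow exponent. His analysis concerns algorithms which follow the orbit step by step. It leaves open whether the steps have to be taken at all. For the tent map
\[
T_\mu:[0,1]\to[0,1],\qquad T_\mu(x):=\mu\min(x,1-x),\qquad 1<\mu\le 2,
\]
with $\mu=2$ they need not be taken: $T_2^N(x)$ is the distance from $2^Nx$ to the nearest even integer and can be read off from the digits of $x$. This example supports a familiar picture. Chaos in dimension one merely uncovers digits of the initial value, while computation begins in dimension two, where piecewise linear maps simulate Turing machines \cite{Mo,KCG}. The universal systems known in dimension one are specially constructed piecewise monotone maps \cite{KCG}, or maps of the whole real line with an exponential slowdown \cite{KM}. Rojas and Yampolsky \cite{RY} encode any recursively enumerable set in the critical orbit of a logistic map, but there the parameter is computed from the desired itinerary. For the tent map itself, Okada and Kijima \cite{OK} ask for the complexity of deciding $T_\mu^N(x)<1/2$. They ask whether space $o(N)$ or time polynomial in $\log N$ suffices, and they suspect NP-hardness. No hardness result for this problem seems to be known.

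In the present paper it is shown that the tent map carries out arbitrary computations, and does so efficiently. With rational $\mu$ and $x$ and unary $N$ as input, the problem is P-complete, with only a polylogarithmic overhead in the number of steps (Theorem \ref{thm:rat}). With algebraic $\mu$ and $x$ and binary $N$, it is PSPACE-hard (Theorem \ref{thm:alg}). The main result, Theorem \ref{thm:fixed}, states that the slope need not be part of the input. Every parameter interval contains a slope for which computing orbits to some fixed accuracy is P-complete. This slope and the initial values are computable in logarithmic space, so the work is done by the iteration and not by the encoding. The encoding depends on a time bound, which distinguishes the result from universality in the sense of \cite{KCG}. Since $T_\mu$ has Ljapunow exponent $\ln\mu$, arbitrarily weak chaos is compatible with P-completeness. The hardness carries over to some smooth unimodal maps and to expansions in non-integer bases. The logistic family is not covered.

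The closest earlier idea is due to Karloff and Ruzzo \cite{KR}. They proved that reducing a number by a list of moduli is P-complete, by letting the subtraction of a modulus deliver the output of a gate to the lower digits. There, every gate has a modulus of its own. The tent map applies one rule at all times and has only one parameter. This parameter is used here to create a single carry rule of long range, and the gates are placed such that the one rule serves all of them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sign Sequences, Carries and Dynamic Behavior}

In this section $\sqrt2<\mu<2$ and $z:=1/\mu$. The substitution $y=(2x-1)/(\mu-1)$ turns $T_\mu$ into
\begin{equation}\label{eq:y}
y\mapsto 1-\mu|y| .
\end{equation}
As in kneading theory \cite{MT}, orbits are described by power series with coefficients $\pm1$. The \emph{value} of a finite or infinite word $\epsilon=\epsilon_1\epsilon_2\dots$ of signs is $[\epsilon]:=\sum_{j\ge1}\epsilon_jz^j$. The \emph{tails} of an infinite word are the numbers $s_n:=[\epsilon_{n+1}\epsilon_{n+2}\dots]$, $n\ge0$. They satisfy
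\begin{equation}\label{eq:tail}
\mu s_n=\epsilon_{n+1}+s_{n+1}.
\end{equation}

\begin{proposition}\label{prop:orbit}
Let $\eta>0$ and let all tails of $\epsilon$ have modulus at most $1-\eta$. Let $(x_n)_n$ be the orbit of $x_0:=(1+(\mu-1)[\epsilon])/2$ under $T_\mu$. Then $|x_n-\frac12|\ge(\mu-1)\eta/4$ for all $n$. For $n\ge1$, $x_n<\frac12$ holds if and only if $\epsilon_n=\epsilon_{n+1}$.
\end{proposition}
\begin{proof}
By (\ref{eq:tail}), $s_n$ has the sign $\epsilon_{n+1}$ and $|s_n|\ge\eta/2$. Hence $1-\mu|s_n|=-\epsilon_{n+1}s_{n+1}$. So the orbit of $y_0=s_0$ under (\ref{eq:y}) is $y_n=-\epsilon_ns_n$ for $n\ge1$. Both assertions follow.
\end{proof}

Since $\mu<2$, different words can have the same value. The orbit belongs to the word with small tails. Thus, if an initial value is specified by some other word, the iteration has to convert that word, and the conversion involves carries. The aim of this section is to find one carry which is completely under control.

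The word with small tails is generated by the map
\[
L:[-1,1]\setminus\{0\}\to(-1,1),\qquad L(s):=\mu s-\sgn s .
\]
If $s,Ls,\dots,L^{n-1}s$ are nonzero and $w$ is the word of their signs, then
\begin{equation}\label{eq:exp}
s=[w]+z^nL^ns .
\end{equation}
Put $B_1:=({+}{-})$, $B_0:=({-}{+})$ and $A:=B_1B_1B_1\dots$. The value of $A$ is $\omega:=1/(1+\mu)$, and $L$ interchanges $\omega$ and $-\omega$. If $L^ns=\omega$ in (\ref{eq:exp}), then the tails of $wA$ are the points of the $L$-orbit of $s$. The assumption $\mu^2>2$ gives
\begin{equation}\label{eq:sqrt2}
z(1+\omega)<1 .
\end{equation}

\begin{definition}
A word $w$ of even length is \emph{safe} at $\mu$ if all tails of $B_1wA$ lie in $(-1,1)$.
\end{definition}
By (\ref{eq:tail}), it is equivalent that all tails of $wA$ lie in $(-1,1)$ and $[wA]>1-\mu$. Only finitely many different tails occur, so safety is an open condition on $\mu$. Every concatenation of the blocks $B_0$ and $B_1$ is safe. Indeed, its even tails lie in $[-\omega,\omega]$ and its odd tails are bounded by (\ref{eq:sqrt2}).

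\begin{proposition}\label{prop:pad}
Let finitely many words $w$ be safe at $\mu_0$. Then there are $j\ge1$, $\eta>0$ and a neighborhood of $\mu_0$ on which every infinite concatenation of the words $B_1^jwB_1^j$ has only tails of modulus at most $1-\eta$.
\end{proposition}
\begin{proof}
Near $\mu_0$, the tails of the words $B_1wA$ are bounded in modulus by some $1-2\eta$. Prefixing $B_1$ changes a value $s$ to $\omega+z^2(s-\omega)$. So further copies of $B_1$ only move the two leading tails towards $\omega$ and $-\omega$, and the same bound holds for $B_1^jwA$. A tail of a concatenation shares its first $2j$ signs with a tail of some $B_1^jwA$. The two differ by at most $2z^{2j+1}/(1-z)$, which is less than $\eta$ for large $j$.
\end{proof}

The next proposition rests on the well known expansion with respect to the parameter, compare \cite{BM}. A prime denotes the derivative in $\mu$.

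\begin{proposition}\label{prop:land}
Let $\phi$ be a $C^1$ function from an open parameter interval to $(-1,1)$ with $|\phi'|>1/(\mu-1)$, and put $\phi_n(\mu):=L^n(\phi(\mu))$. Then there are a number $n$ of any prescribed parity and a parameter at which $\phi_0,\dots,\phi_{n-1}$ are nonzero and $\phi_n=\omega$. At this parameter, $\phi_n'$ has the sign of $\phi'$ and $|\phi_n'|>1/(\mu-1)$.
\end{proposition}
\begin{proof}
Pass to a relatively compact subinterval. Call a maximal interval on which $\phi_0,\dots,\phi_{n-1}$ have no zero an $n$-piece. From $\phi_{n+1}'=\mu\phi_n'+\phi_n$ it follows that the sign of the derivative is preserved and that
\[
|\phi_{n+1}'|-\frac1{\mu-1}\ \ge\ \mu\Bigl(|\phi_n'|-\frac1{\mu-1}\Bigr).
\]
So $\phi_n$ has at most one zero on each $n$-piece, and $|\phi_n'|\to\infty$ uniformly. Therefore there is a constant $\theta>\sqrt2$ with $|\phi_{n+1}'|\ge\theta|\phi_n'|$ for large $n$.

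For such $n$, let $U$ be an $n$-piece. If $U$ contains at most two $(n+2)$-pieces, the image of one of them under $\phi_{n+2}$ is at least $\theta^2/2>1$ times as long as $\phi_n(U)$. All images lie in $(-1,1)$, so this cannot be repeated forever. Hence some $n$-piece contains a zero of $\phi_n$ and a zero of $\phi_{n+1}$. Between them, $\phi_{n+1}$ runs from some $\sigma\in\{-1,1\}$ to $0$. By (\ref{eq:sqrt2}), it meets both $\sigma\omega$ and $\sigma z(1+\omega)$. At the first parameter $\phi_{n+1}=\sigma\omega$, and at the second $\phi_{n+2}=\sigma\omega$. As $L$ interchanges $\pm\omega$, these two orbits visit $\omega$ at times of opposite parity.
\end{proof}

Now the carry can be constructed.

\begin{proposition}\label{prop:words}
For every open interval $J\subseteq(\sqrt2,2)$ there are an open interval $J'\subseteq J$, a number $\eta>0$ and nine words of one even length $K$,
\[
E_{ab}=B_1^{k/2}B_aB_bB_1^{l},\qquad G_{ab}=q\,B_aB_bB_1^{l}\qquad(a,b\in\{0,1\}),\qquad G_*,
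\]
where $q$ is a word of even length $k\ge2$, with the following properties.
\begin{itemize}
\item[(a)] For $\mu\in J'$, every infinite concatenation of the eight words other than $G_{11}$ has only tails of modulus at most $1-\eta$.
\item[(b)] The polynomial $R(z):=[G_{11}]-[G_*]$ has a simple zero $z_0$ with $1/z_0\in J'$.
\end{itemize}
\end{proposition}
\begin{proof}
First consider the orbit $c_j:=L^j(1)$. One has $c_1=\mu-1$ and $c_2=\mu^2-\mu-1$. Shrink $J$ such that $c_2$ has constant sign. Then $c_3'=(3\mu+1)(\mu-1)$. If $c_2>0$, then $\mu>1.6$ and $(\mu-1)c_3'>1$. If $c_2<0$, then $c_3=(\mu-1)^2(\mu+1)>0$, and $\mu>1.4$ gives
\[
(\mu-1)c_4'>\mu(3\mu+1)(\mu-1)^2>1 .
\]
Apply Proposition \ref{prop:land} to $c_3$ or $c_4$. It yields $\mu_1\in J$ and an odd $n$ such that, at $\mu_1$, the numbers $c_0,\dots,c_{n-1}$ are nonzero, $c_n=\omega$ and $c_n'>1/(\mu-1)$. Let $q_0$ be the sign $-$ followed by the signs of $c_0,\dots,c_{n-1}$. This word has even length. At $\mu_1$, the tails of $q_0A$ are
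\begin{equation}\label{eq:border}
0,\ 1,\ c_1,\ \dots,\ c_{n-1},\ \omega,\ -\omega,\ \dots
\end{equation}
So $q_0$ fails to be safe only because of the single tail $1$.

Put $w_{ab}:=q_0B_1^iB_aB_b$. For $(a,b)\ne(1,1)$ one has $[B_aB_bA]<\omega$. Hence the first $n+1$ tails of $w_{ab}A$ are strictly smaller than those in (\ref{eq:border}), by amounts tending to $0$ as $i\to\infty$. The other tails belong to a concatenation of the blocks $B_0,B_1$. Fix $i$ so large that $w_{00},w_{01},w_{10}$ are safe at $\mu_1$, and hence on a neighborhood $J_1\subseteq J$ of $\mu_1$.

It remains to find a safe word which can replace $w_{11}$. By (\ref{eq:exp}),
\[
\xi(\mu):=[w_{11}A]=[q_0A]=z^{n+1}(\omega-c_n)
\]
holds near $\mu_1$. Since $\omega'<0<c_n'$, this number is small and positive for $\mu$ slightly less than $\mu_1$. For these parameters, induction gives
\[
L^{j+1}\xi=-c_j+z^{n-j}(\omega-c_n),\qquad 0\le j\le n .
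\]
In particular $L^{n+1}\xi=\omega-2c_n$. This function satisfies the hypothesis of Proposition \ref{prop:land} on a small subinterval of $J_1$ to the left of $\mu_1$. So there are $\mu_0\in J_1$ and an even $m$ such that, at $\mu_0$, the orbit of $\xi>0$ avoids $0$, $L^m\xi=\omega$ and $|(L^m\xi)'|>1>|\omega'|$. The word $w_*$ of the first $m$ signs of this orbit is safe at $\mu_0$. By (\ref{eq:exp}),
\[
[w_{11}A]-[w_*A]=z^m(L^m\xi-\omega)
\]
holds near $\mu_0$, and this function has a simple zero at $\mu_0$.

Append copies of $B_1$ until the $w_{ab}$ and $w_*$ have equal length. The last difference then equals $[w_{11}]-[w_*]$. Let $e_{ab}$ be the safe word obtained from $w_{ab}$ by replacing $q_0$ by copies of $B_1$. Pad the $e_{ab}$, the $w_{ab}$ and $w_*$ with the number of blocks that Proposition \ref{prop:pad} provides for the eight safe words among them. This gives $E_{ab}$, $G_{ab}$ and $G_*$. The padding multiplies the difference by a power of $z$, so (b) holds.
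\end{proof}

The blocks $B_a$ and $B_b$ are called the first and the second \emph{slot}, and a slot holding $B_0$ is called \emph{cleared}. With $h_1:=2z^{k+1}(1-z)$ and $h_2:=2z^{k+3}(1-z)$,
\begin{equation}\label{eq:slots}
[E_{11}]-[E_{ab}]=[G_{11}]-[G_{ab}]=(1-a)h_1+(1-b)h_2
\end{equation}
holds identically in $z$. Informally, the iteration passes over a word $G_{ab}$ if one of its slots is cleared. Otherwise it replaces the word by $G_*$ and adds the remainder $R(z)$ to the part not yet read. At $z=z_0$ this remainder vanishes. A slight change of the slope turns it into a prescribed pattern which clears slots far ahead. Then $G_{11}$ acts as a NOR gate.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The General Reduction and its Complexity}

Fix an interval $J$ and the data of Proposition \ref{prop:words}. Constants may depend on these data. First a general method for translating circuits into slopes and initial values is described. Then its feasibility and correctness are proved. Finally it is applied to three kinds of circuits.

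\subsection{Networks, Programs and the Reduction}

\begin{definition}
A \emph{network} is a directed graph without loops whose vertices are positive integers. Every edge $e=(u,v)$ has a color $c(e)\in\{1,2\}$ and an integer delay $t_e\ge0$, and $t_e=0$ implies $u<v$. Every vertex has at most one incoming and at most one outgoing edge of each color. The \emph{nodes} are the pairs $(v,t)$ of a vertex and an integer time $t\ge0$. In an infinite network, all delays and all times are required to be $0$.

Let a set $S$ of \emph{selected} nodes be given. A node $(v,t)$ \emph{fires} if it is selected and there is no edge $e=(u,v)$ such that $(u,t-t_e)$ is a firing node.
\end{definition}
Firing is well defined by induction on $t$ and $v$.

By a \emph{circuit}, a circuit of NOR gates with at most two inputs is meant. Its wires may have delays, every cycle has positive delay, and delayed wires initially carry $0$. The gates are listed in an order compatible with the undelayed wires.

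A circuit is turned into a network as follows. A gate or input $u$ with $m$ outgoing wires is continued by a path $u=u_0,u_1,\dots,u_{2m}$ of color $1$. Let the $i$-th wire lead to $v$. If it is the second input of $v$, add an edge $(u_{2i},v)$ of color $2$. If it is the first input, add a new vertex $u'$, an edge $(u_{2i-1},u')$ of color $2$ and an edge $(u',v)$ of color $1$. The edge ending in $v$ receives the delay of the wire, and all other edges receive delay $0$. The path of the output gate is prolonged by one edge of color $1$ to a \emph{read-out vertex} $v_*$. The new vertices are numbered directly after the gate they belong to.

An input node is selected if the input bit at that time is $1$. The vertex $v_*$ is never selected, and all other nodes are selected. Every new vertex other than $v_*$ negates its predecessor. Hence a gate fires exactly when it has the value $1$ in the circuit. The conversion takes logarithmic space.

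The carry rule will be the same at all places. So a firing node sends a signal along \emph{every} edge of the network, not only along its own edges. The nodes have to be placed such that the unwanted signals hit neither a node nor each other. The usual power sum construction of Sidon sets achieves this. Let $\langle v\rangle$ be the number obtained by reading the binary digits of $v$ in base $64$, and put
\[
g_v:=\langle v\rangle+4\langle v^2\rangle+16\langle v^3\rangle .
\]
Then $g_v\le21v^{18}$, and $g_v-g_u\ge v^3-u^3\ge v$ for $u<v$. All digits of $g_v$ in base $4$ are $0$ or $1$, so three such numbers add without carries. Their sum therefore determines the first three power sums of the indices, and hence the multiset of indices. The same follows for sums of two.

Put $Q:=1+3\max_vg_v$ for a finite network and $Q:=0$ for an infinite one. With a constant $M$ to be fixed below, the \emph{position} of a node and the \emph{offset} of an edge $e=(u,v)$ are
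\[
\pi(v,t):=M(g_v+Qt),\qquad d_e:=M(g_v-g_u+Qt_e)\ \ge M .
\]
Different nodes have different positions. The \emph{program} is the infinite word $W=W_0W_1W_2\dots$, where $W_j:=G_{11}$ for $j\in\pi(S)$ and $W_j:=E_{11}$ otherwise. Finally put
\begin{equation}\label{eq:F}
F(z):=R(z)+\sum_e h_{c(e)}(z)\,z^{Kd_e}.
\end{equation}
To obtain the output of the circuit at time $t$, the reduction proceeds as follows.
\begin{tabbing}
{\tt 1}\ \ \= {\tt Find the zero} $z$ {\tt of} $F$ {\tt near} $z_0$ {\tt and set} $\mu\leftarrow1/z$\\
{\tt 2}\> $x_0\leftarrow(1+(\mu-1)[W])/2$\\
{\tt 3}\> $N\leftarrow K\pi(v_*,t)+k$
\end{tabbing}
The slope depends only on the network, and the program records only which nodes are selected. No gate is evaluated.

\subsection{Feasibility and Correctness}

The following facts are used. Iterated sums, iterated products and division of integers, as well as iterated products of integer polynomials, can be computed in logarithmic space \cite{HAB}. So can any fixed composition of such operations. The use of these facts for root finding is close to \cite{Je}.

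\begin{proposition}\label{prop:feas}
There are a constant $M$ and an interval with rational endpoints, both independent of the network, such that $F$ has exactly one zero $z$ in this interval. It satisfies $1/z\in J'$. Given $m$ in unary, the offsets $d_e\le m$ with their colors, and the selected positions up to $m$, the numbers $\mu$ and $x_0$ can be computed with error $O(2^{-m})$ in logarithmic space.
\end{proposition}
\begin{proof}
Choose rationals $\zeta$ and $r$ with $|z_0-\zeta|<r$ such that the complex disc $\Delta=\{|z-\zeta|\le4r\}$ lies in $\{|z|<3/4\}$, contains no further zero of $R$, and has only real points whose reciprocals are in $J'$. On $\Delta$ one has $|h_i|\le4$ and $|z^K|<1/2$. Edges of one color have different offsets, see Proposition \ref{prop:place}(b) below, which holds for every $M$. Thus $|F-R|\le16\cdot2^{-M}$ on $\Delta$. Fix $M$ such that this is less than half the minimum of $|R|$ on the circles of radius $r$ and $4r$ about $\zeta$. By Rouch\'e's theorem, $F$ has exactly one zero $\zeta+u_*$ in $\Delta$, and $|u_*|<r$. It is real because $F$ has real coefficients.

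Let $F_m$ be the polynomial obtained by omitting the terms with $d_e>m$. In the same way it has exactly one zero $\zeta+u_m$ in $\Delta$, and $|u_m|<r$. Put $H(u):=(u-u_m)/F_m(\zeta+u)$. By the maximum principle, $H$ and $1/H$ are bounded for $|u|\le4r$, independently of $m$ and of the network. Since $|F-F_m|=O(2^{-m})$ on $\Delta$, it follows that $|u_*-u_m|=O(2^{-m})$.

If $F_m(\zeta)=0$, then $u_m=0$. Otherwise let $\gamma_n$ be the Taylor coefficients of $1/F_m(\zeta+u)$ at $u=0$. This function differs from $H(u_m)/(u-u_m)$ by a uniformly bounded holomorphic function. So
\[
\gamma_n=-H(u_m)u_m^{-n-1}+O\bigl((4r)^{-n}\bigr),
\]
and $\gamma_m/\gamma_{m+1}=u_m+O(4^{-m})$ for large $m$. Moreover, $\gamma_n$ is the coefficient of $u^n$ in
\[
\sum_{j=0}^n\frac{(F_m(\zeta)-F_m(\zeta+u))^j}{F_m(\zeta)^{j+1}},
\]
which can be computed exactly in logarithmic space. This gives $z$ and $\mu$. Finally, the power series $[W]$ has a bounded derivative on $\Delta$ and differs there from $[W_0\dots W_m]$ by $O(2^{-m})$. This gives $x_0$.
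\end{proof}

\begin{proposition}\label{prop:place}
\begin{itemize}
\item[(a)] If $\pi(\nu)+d_e=\pi(\nu')$ for nodes $\nu,\nu'$ and an edge $e=(u,v)$, then $\nu=(u,t)$ and $\nu'=(v,t+t_e)$ for some $t$.
\item[(b)] If $\pi(\nu)+d_e=\pi(\nu')+d_{e'}$ and $c(e)=c(e')$, then $e=e'$ and $\nu=\nu'$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\alpha,\alpha'$ be the vertices of $\nu,\nu'$. Divide the equations by $M$. In the finite case, reduce them modulo $Q$ and note that any sum of three of the $g_v$ is less than $Q$.

In (a) this gives $g_\alpha+g_v=g_{\alpha'}+g_u$. Since $u\ne v$, it follows that $\alpha=u$ and $\alpha'=v$. The relation between the times is then immediate.

In (b), with $e=(u,v)$ and $e'=(u',v')$, it gives the equality of multisets $\{\alpha,v,u'\}=\{\alpha',v',u\}$. Suppose $u\ne u'$. As there are no loops, $u=\alpha$ and $u'=\alpha'$, and therefore $v=v'$. Then $v$ has two incoming edges of one color, which is excluded. So $u=u'$, and $e=e'$ because $u$ has only one outgoing edge of that color. Hence $\nu=\nu'$.
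\end{proof}

The next proposition is the link between the network and the orbit.

\begin{proposition}\label{prop:corr}
The orbit of $x_0$ under $T_\mu$ keeps a distance of at least $\eta/10$ from $\frac12$. Furthermore, $x_N<\frac12$ holds if and only if the circuit has output $1$ at time $t$.
\end{proposition}
\begin{proof}
Put $a_j:=0$ if $j=\pi(\nu)+d_e$ for a firing node $\nu$ and an edge $e$ of color $1$, and $a_j:=1$ otherwise. Define $b_j$ in the same way with color $2$. By Proposition \ref{prop:place}(a), a selected node at position $j$ fires if and only if $a_j=b_j=1$. Define a second infinite word $W'=W_0'W_1'\dots$ by
\[
W_j':=\begin{cases}
E_{a_jb_j}&\text{if } j\notin\pi(S),\\
G_{a_jb_j}&\text{if } j\in\pi(S)\text{ and }(a_j,b_j)\ne(1,1),\\
G_*&\text{if } j\in\pi(S)\text{ and }(a_j,b_j)=(1,1).
\end{cases}
\]
Equation (\ref{eq:slots}) gives
\[
[W]-[W']=\sum_j\bigl((1-a_j)h_1+(1-b_j)h_2\bigr)z^{Kj}+\sum_{\nu\text{ fires}}R(z)z^{K\pi(\nu)}.
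\]
By Proposition \ref{prop:place}(b), the cleared slots correspond bijectively to the pairs of a firing node and an edge. Therefore
\[
[W]-[W']=F(z)\sum_{\nu\text{ fires}}z^{K\pi(\nu)}=0 .
\]
So $x_0$ is also the initial value belonging to $W'$. No $W_j'$ equals $G_{11}$, and hence Propositions \ref{prop:words}(a) and \ref{prop:orbit} apply to $W'$. This proves the first assertion.

Let $j=\pi(v_*,t)$. Then $W_j'=E_{a_jb_j}$. The $N$-th sign of $W'$ is the sign $-$ in front of the first slot of $W_j'$, and the next sign is $-$ exactly if $a_j=0$. By Proposition \ref{prop:place}(a), this means that the predecessor of $v_*$ fires at time $t$. That vertex carries the output.
\end{proof}

The data can be rounded. Indeed, $|T_\mu(x)-T_{\mu'}(x')|\le2|x-x'|+|\mu-\mu'|$. So $x_0$, and if desired also $\mu$, may be replaced by dyadic numbers with $N+O(1)$ digits. The orbit then keeps a distance of $\eta/20$ from $\frac12$ up to time $N$, and the answer is unchanged.

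\subsection{Computational Complexity}

A real number is called \emph{logspace computable} if it can be approximated to within $2^{-m}$ in work space $O(\log m)$. For a Lipschitz function the analogous property is required of its values, with a dyadic argument as additional input. P-hardness refers to many-one reductions in logarithmic space.

\begin{definition}
Let $f:[0,1]\to[0,1]$ and an integer $p$ be fixed. The \emph{orbit problem} of $f$ at precision $p$ is the following. Given a dyadic $x\in[0,1]$ and a unary $N$ such that $|f^N(x)-\frac12|>10^{-p}$, decide whether $f^N(x)<\frac12$.
\end{definition}
Any algorithm computing orbits with error at most $10^{-p}$ solves this promise problem. If $f$ is Lipschitz and logspace computable, iteration with $O(N)$ digits does so in polynomial time.

\begin{theorem}\label{thm:fixed}
Every open interval $J\subseteq(1,2)$ contains a logspace computable number $\mu$ such that the orbit problem of $T_\mu$ is P-complete at every sufficiently large precision $p$.
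\end{theorem}
\begin{proof}
First let $J\subseteq(\sqrt2,2)$. Take a P-complete language and a logspace uniform family $C_1,C_2,\dots$ of NOR circuits without delays which decides it \cite{La}. Form the disjoint union of the corresponding networks, numbered consecutively. This one infinite network determines a slope $\mu\in J$. An edge ending in $v$ has offset at least $v$. So the offsets up to $m$ can be listed in space $O(\log m)$, and $\mu$ is logspace computable by Proposition \ref{prop:feas}.

Given an input of length $n$, select nodes only in the network of $C_n$, as described above, and use the read-out vertex of that network. Then $N$ is polynomial in $n$, and $x_0$ can be computed to $N+O(1)$ digits in logarithmic space. By Proposition \ref{prop:corr}, this is a reduction to the orbit problem whenever $10^{-p}<\eta/20$.

Smaller slopes are reached by renormalization. Let $\mu\le\sqrt2$, and let $(\tilde y_n)_n$ be an orbit in $[-1,1]$ of the map (\ref{eq:y}) with slope $\mu^2$. The orbit of $y_0=-(\mu-1)\tilde y_0$ for the slope $\mu$ is
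\[
y_{2n}=-(\mu-1)\tilde y_n,\qquad y_{2n+1}=1-\mu(\mu-1)|\tilde y_n|\in[0.4,1].
\]
So the time is doubled, the answer is reversed, and a fixed distance from the turning point is kept. Shrink $J$ such that its image under some map $\mu\mapsto\mu^{2^i}$ lies in $(\sqrt2,2)$. Apply the first part to this image, using the complementary language if $i$ is odd, and renormalize $i$ times. The required root is logspace computable by the binomial series.
\end{proof}

The corner of the tent plays no role, since the orbits stay away from it. Thus the hardness also occurs among the differentiable maps considered in \cite{Sp}.

\begin{corollary}
Let $\mu$ be as in the proof of Theorem \ref{thm:fixed}. Then $T_\mu$ can be changed in an arbitrarily small neighborhood of $\frac12$ into a logspace computable $C^\infty$ unimodal map with a nondegenerate maximum whose orbit problem is P-complete at every sufficiently large precision.
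\end{corollary}
\begin{proof}
Put $\chi(u):=\tanh(u/(1-u^2))$ for $|u|<1$ and $\chi(u):=\sgn u$ otherwise. For a small rational $r>0$ let
\[
f(x):=\frac\mu2-\mu\Bigl(x-\frac12\Bigr)\chi\Bigl(\frac{x-1/2}{r}\Bigr).
\]
This map is smooth and unimodal with a nondegenerate maximum. It equals $T_\mu$ for $|x-\frac12|\ge r$, and hence on all orbit segments produced by the reduction. To compute $\tanh v$ to $m$ digits, use $\sgn v$ if $|v|>m$ and $O(m)$ terms of the exponential series otherwise. This takes logarithmic space.
\end{proof}

If the slope is part of the input, no promise is needed and the simulation runs almost in real time.

\begin{theorem}\label{thm:rat}
Given rationals $\mu\in(1,2]$ and $x\in[0,1]$ and a unary $N$, it is P-complete to decide whether $T_\mu^N(x)<\frac12$. More precisely, fix a multitape Turing machine. From an input $w$ and a bound $t\ge\max(2,|w|)$ one can compute, in space $O(\log t)$, an instance of total length $t(\log t)^{O(1)}$ which is positive if and only if the machine accepts $w$ within $t$ steps.
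\end{theorem}
\begin{proof}
The problem is in P, because numerators and denominators grow only linearly in length along the orbit.

For the reduction, the machine is simulated by a small circuit with long delays, following the scheme of Hennie and Stearns \cite{HS}. Replace every tape by two stacks of bits, with blanks coded by zeros. Then $O(t)$ stack operations have to be performed. A wire of delay $2^i$ whose end is fed back to its start is a \emph{ring} storing a block of $2^i$ bits. The bit with address $j$ can be read and overwritten at the times congruent to $j$ modulo $2^i$. Each stack gets three rings on every level $i\le\log_2t+O(1)$. It is stored as a sequence of blocks whose sizes do not decrease from top to bottom. Initially it consists of one block of length $\Theta(t)$, too long to be used up. The word $w$ is loaded into one such block through an input vertex during the first $O(t)$ time steps.

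Stack operations act on level $0$. When a level holds three blocks, the lower two are joined and passed to the next level. When a block is requested from an empty level, a block is requested from the next level and split, and its upper half is handed on. A transfer between the levels $i$ and $i+1$ takes $O(2^i)$ time steps and leaves exactly one block on level $i$. So level $i$ must be accessed at least twice from below before the next such transfer occurs. Hence there are $O(1+t/2^i)$ of them, and the total time is $O(t\log t)$.

The control has to store the state of the machine, a few counters and the use of the rings. These $O(\log t)$ bits are kept on wires of delay $1$. After $t$ simulated steps, the control keeps the answer forever. The whole circuit has $(\log t)^{O(1)}$ gates and can be written down in space $O(\log t)$. Therefore $Q=(\log t)^{O(1)}$ and $N=O(Qt\log t)$. Propositions \ref{prop:feas} and \ref{prop:corr}, with $\mu$ and $x_0$ rounded to $N+O(1)$ digits, give the instance. Polynomial bounds $t$ give P-hardness.
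\end{proof}

Composing this reduction with a space bounded algorithm yields a limit on the savings of space asked for in \cite{OK}.

\begin{corollary}
Let $\gamma>0$. If the problem of Theorem \ref{thm:rat} can be solved in space $O(n^\gamma)$ on instances of length $n$, then $t$ steps of any multitape Turing machine, on inputs of length at most $t$, can be simulated in space $t^\gamma(\log t)^{O(1)}$.
\end{corollary}
Any $\gamma<1/2$ would thus improve the bound $O(\sqrt{t\log t})$ of Williams \cite{Wi}.

Next, time polynomial in $\log N$ is considered. Here the slope is specified by the coefficient list of an integer polynomial and an isolating rational interval. The initial value is specified as a quotient of two integer polynomials in the slope.

\begin{theorem}\label{thm:alg}
Given an algebraic $\mu\in(1,2)$, a point $x\in\mathbb{Q}(\mu)\cap[0,1]$ and a binary $N$, it is PSPACE-hard under polynomial time reductions to decide whether $T_\mu^N(x)<\frac12$.
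\end{theorem}
\begin{proof}
Take a machine working in polynomial space whose halting configurations are stationary. Its transition is computed by a circuit of polynomial size. Feed the new configuration back through wires of delay $1$, and insert the initial configuration through input vertices at time $0$. The answer is present at a time $t$ with polynomially many binary digits.

The network is finite and $Q$ is polynomial in the input length. So $F$ is an integer polynomial of polynomial degree, and Proposition \ref{prop:feas} provides an isolating interval. The same vertices are selected at all positive times. So the program is periodic, with a period of $MQ$ words, after its first $MQ$ words. Hence $[W]$ is an explicit rational function of $z$ of polynomial degree. Thus $\mu$, $x_0$ and $N$ can be written down exactly in polynomial time, and Proposition \ref{prop:corr} applies.
\end{proof}

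Finally, the reduction also applies to the map $s\mapsto\beta s\bmod1$, which produces the greedy expansion of $s$ in base $\beta$.

\begin{theorem}
Every open interval $J\subseteq(1,2)$ contains a logspace computable $\beta$ for which it is P-hard to compute the $N$-th greedy digit of a given dyadic $s\in[0,1)$, with $N$ in unary. If a rational $\beta\in(1,2)$ is part of the input, the problem is P-complete.
\end{theorem}
\begin{proof}
Use words over $\{0,1\}$ and $z=1/\beta$. By Parry's theorem \cite{Pa}, a sequence of value $1$ is the greedy expansion of $1$ if and only if it is lexicographically larger than all its proper shifts. In this case all its proper tails are less than $1$. For a transcendental base in $J$, this expansion has infinitely many ones. Let $q$ be a long prefix which ends in $1$ and has at least four ones. Then $[q]=1$ defines a base $\beta_0\in J$, and $q000\dots$ is again larger than its proper shifts.

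Let $G_{ab}$ be $0q$ with the last two ones replaced by $a$ and $b$. Let $E_{ab}$ be $G_{ab}$ with the first one replaced by $0$, and let $G_*:=10\dots0$ have the same length. Then (\ref{eq:slots}) holds with two monomials $h_1,h_2$, and $R=z([q]-1)$ has a simple zero at $1/\beta_0$. At $\beta_0$, each of the words other than $G_{11}$, surrounded by zeros, has all tails less than $1$. Each of them also contains a one. So, after padding with zeros as in Proposition \ref{prop:pad}, all tails of their concatenations lie in some interval $[\eta,1-\eta]$ for all $\beta$ near $\beta_0$.

Proposition \ref{prop:feas} and the identity $[W]=[W']$ now hold with the same proofs. By (\ref{eq:tail}), $W'$ is the greedy expansion of $[W]$. Its first $N$ digits are not changed by rounding $[W]$ and $\beta$ to $N+O(1)$ binary digits. The digit in the first slot at the read-out position is $0$ exactly if the output is $1$. The network from Theorem \ref{thm:fixed} gives both hardness assertions, and rational arithmetic gives membership in P.
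\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Two conclusions can be drawn. First, efficient computation does not need a second dimension or a specially designed family of maps. Two linear branches and one parameter suffice. For the slopes of Theorem \ref{thm:fixed}, orbits cannot be computed in polylogarithmic parallel time with polynomially many processors, or in logarithmic space, unless the same is possible for every problem in P.

Second, the Ljapunow exponent measures the precision an orbit consumes, but its size does not indicate how hard the orbit is to predict. The tent map with the largest exponent is trivial to predict, while P-complete tent maps have exponents which are dense in $(0,\ln2)$.

The hard slopes are constructed for the purpose. Nothing is proved about a particular rational slope such as $3/2$, or about almost all slopes. The question of \cite{OK} for binary $N$ also stays open when the slope is rational, since rounding preserves only polynomially many steps of the simulation. Finally, the proof uses the exact linearity of the branches in Equation (\ref{eq:slots}). Whether predicting the logistic map is P-complete is not decided here.

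\end{document}
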